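\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.55cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\code}[1]{\langle #1\rangle}

\begin{document}

\title{Necessary and Sufficient Conditions for Time-Uniform Approximation of Random Dynamical Systems with Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which random dynamical systems a recurrent neural network can track for all time in $p$-th mean. For stationary inputs and measurable dynamics, tracking by contractive networks is shown to be equivalent to uniform integrability together with forgetting of the state, at no particular rate. In dimension at least two the network then needs no memory besides its own output, and it can be made to lose its initial condition exactly after finitely many steps. A weaker property, forgetting of the noise, suffices when the network need not be contractive, and it admits chaotic and multistable systems. For stationary Markov systems this property is also necessary: without it, for a generic encoding of the input, the error of every recurrent network exceeds a fixed positive constant. In mean square this constant is identified exactly.
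\end{abstract}

\section{Introduction}

Feedforward networks approximate any measurable function in probability \cite{HSW}, and approximation in $p$-th mean is possible at bounded width \cite{Park}. For a recurrent neural network (RNN) the corresponding question concerns whole trajectories, along which errors are fed back. On a finite horizon a small one-step error is enough \cite{Jin}. On an infinite horizon some hypothesis on the system is needed. The classical one is fading memory or incremental stability, with bounded deterministic inputs \cite{BoydChua,GrigoryevaOrtega,HansonRaginsky}.

Our starting point is the main theorem of Bishop \cite[Theorem 1]{Bishop}. It treats a stationary sequence of random Lipschitz maps that is exponentially contractive in $p$-th mean. It states that the trajectory can be approximated, uniformly in time, by an RNN that is itself exponentially contractive. The discussion in \cite{Bishop} suggests that an exponential rate is necessary. Applications to filtering appear in \cite{BishopBonilla}.

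This article seeks \textbf{exact conditions for time-uniform trajectory approximation}. There are two questions, according to whether or not the network is required to be contractive.

The closest other work is that of Gonon and Ortega \cite{GononOrtega}. They approximate any $p$-integrable, causal, time-invariant functional of a stationary input, using reservoirs whose dimension grows with the accuracy. This covers the stationary regime of a system whose state is a function of past inputs. More recent work studies stochastic echo states \cite{OrtegaRossmannek} and prediction of invertible nonlinear time series \cite{Chen}. Beyond fading memory, S\'agodi and Park \cite{SagodiPark} approximate deterministic Morse--Smale flows for all time, outside a small set of initial conditions. In the converse direction, Wang, Li and Li \cite{WangLiLi} deduce decay of memory from approximations that are stable under perturbation of the weights.

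We go beyond these results in three ways. First, we characterise the systems for which the conclusion of \cite[Theorem 1]{Bishop} holds. Neither a rate nor continuity is needed. The conclusion is also strengthened: the state dimension is fixed, and the network erases its initial state in finitely many steps on every input sequence. Second, we prove time-uniform approximation for a larger class, which includes randomly driven systems that never forget their initial state. Third, for stationary Markov systems, we prove that this larger class cannot be enlarged by any hypothesis on the law of the random maps. This lower bound assumes nothing about the size, weights or stability of the network, and in mean square it is attained.

Sources of the techniques, and limitations of the results, are discussed after the main proofs.

\section{Dynamical Systems}

Let $\X\subseteq\R^{d_x}$ and $\U\subseteq\R^{d_u}$ be Borel sets, let $\|\cdot\|$ be the Euclidean norm, and fix $p\in[1,\infty)$. For a random vector $Y$ put
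\[
\|Y\|_p:=\E[\|Y\|^p]^{1/p},\qquad \|Y\|_0:=\E[\min\{1,\|Y\|\}].
\]
The second quantity satisfies the triangle inequality and metrises convergence in probability. For $M\geq1$, let $[x]_M$ be the point of the cube $[-M,M]^{d_x}$ nearest to $x$. With $D_M:=2M\sqrt{d_x}$ we have
\begin{equation}\label{clip}
\big\|[Y]_M-[Y']_M\big\|_q^q\,\leq\,D_M^q\,\|Y-Y'\|_0,\qquad q\geq1.
\end{equation}

\subsection{Random Dynamical Systems and Two Kinds of Forgetting}

Let $f:\X\times\U\to\X$ be Borel. Let $\{U_t\,|\,t\in\mathbb Z\}$ be a stationary process in $\U$, and let $X_0$ be independent of it. Write $U_{s:t}:=(U_s,\ldots,U_t)$ and
\begin{equation}
F_t:=f(\cdot,U_t),\qquad F_{s,t}:=F_t\circ\cdots\circ F_{s+1},\qquad X_t:=F_{0,t}(X_0),
\end{equation}
with $F_{t,t}=\mathrm{Id}$. We call the trajectory \emph{$p$-bounded} if $\{\|X_t\|^p\,|\,t\geq0\}$ is uniformly integrable. Equivalently, $\sup_t\|X_t-[X_t]_M\|_p\to0$ as $M\to\infty$.

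The trajectory \emph{forgets its state} if for every $\eta>0$ there are $m\geq1$ and $z\in\X$ with
\begin{equation}\label{state}
\limsup_{t\to\infty}\,\|X_t-F_{t-m,t}(z)\|_0<\eta.
\end{equation}
That is, the present state is nearly recovered by replaying the last $m$ inputs from a fixed point of $\X$.

The trajectory \emph{forgets its noise} if for every $\eta>0$ there are $m\geq1$, a finite set $Z\subseteq\X$, a finitely valued Borel function $\xi$ of $(X_0,U_1,U_2,\ldots)$, and Borel maps $z_t$ with values in $Z$, such that
\begin{equation}\label{noise}
\limsup_{t\to\infty}\,\big\|X_t-F_{t-m,t}\big(z_t(X_0,\xi)\big)\big\|_0<\eta.
\end{equation}
The restart point may now depend arbitrarily on time and on $X_0$. It may depend on the inputs only through the single finite label $\xi$. Clearly \eqref{state} implies \eqref{noise}.

Following \cite{Bishop}, the system is \emph{exponentially $p$-contractive} if there are $C<\infty$ and $\lambda\in(0,1)$ with
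\begin{equation}\label{contract}
\|F_{s,t}(Y)-F_{s,t}(Y')\|_p\,\leq\,C\lambda^{t-s}\,\|Y-Y'\|_p
\end{equation}
for $0\leq s\leq t$ and all states $Y,Y'$ that are functions of $X_0$ and $\{U_r\,|\,r\leq s\}$.\footnote{In \cite{Bishop} the inequality is displayed for trajectories from two fixed points. The proof there applies it to random states determined by the past, and we take this as its meaning. For independent inputs the two readings agree, by conditioning.} We include in this term the moment condition of \cite{Bishop}, that $\|F_1(z)-z\|_p<\infty$ for some $z\in\X$.

\begin{lemma}\label{windowlemma}
The trajectory is $p$-bounded and forgets its state if and only if every $X_t$ is in $L^p$ and, for each $\epsilon>0$, there are $m$ and a bounded Borel map $\psi$ with
\begin{equation}\label{window}
\limsup_{t\to\infty}\,\|X_t-\psi(U_{t-m+1:t})\|_p<\epsilon.
\end{equation}
These properties hold if $X_0\in L^p$ and the system is exponentially $p$-contractive.
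\end{lemma}

\begin{proof}
For the forward implication take $\psi(U_{1:m})=[F_{0,m}(z)]_M$ and use \eqref{clip}, choosing first $M$ large and then $\eta$ small.

Conversely, assume \eqref{window}, and choose $n\geq m$ so that the error is below $\epsilon$ for all $t\geq n$. If the cube contains the range of $\psi$, then $\|X_t-[X_t]_M\|_p<\epsilon$ for $t\geq n$. Enlarging $M$ deals with $t<n$, so the trajectory is $p$-bounded. Since $X_0$ is independent of the input, Fubini's theorem gives $z\in\X$ with $\|F_{0,n}(z)-\psi(U_{n-m+1:n})\|_p<\epsilon$. By stationarity, $\|X_t-F_{t-n,t}(z)\|_p<2\epsilon$ for all $t\geq n$.

For the last claim, write
\[
X_t-F_{t-m,t}(z)=\big(F_{0,t}(X_0)-F_{0,t}(z)\big)+\sum_{s=1}^{t-m}\big(F_{s,t}(F_s(z))-F_{s,t}(z)\big).
\]
By \eqref{contract}, its $L^p$ norm is at most $C\lambda^t\|X_0-z\|_p+C\lambda^m(1-\lambda)^{-1}\|F_1(z)-z\|_p$. The case $m=0$ shows that $X_t$, and likewise $F_{0,t}(z)$, lies in $L^p$. Now take $m$ large and clip $F_{0,m}(z)$ to obtain \eqref{window}.
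\end{proof}

There is also a test that involves no rate. Suppose that $F_{-t,0}(x)$ converges in probability, for every $x$, to a limit $X_\infty$ not depending on $x$. By stationarity and dominated convergence, the left side of \eqref{state} equals $\|X_\infty-F_{-m,0}(z)\|_0$, which tends to zero with $m$. So the state is forgotten under the classical backward convergence criteria \cite{Elton,DiaconisFreedman}.

\subsection{Example: Arbitrarily Slow Forgetting}\label{slow}

Let $\X$ be the unit disc and fix $z\in\X\setminus\{0\}$. Let $U_t=(B_t,\Theta_t)$ be stationary and ergodic, with $B_t\in\{0,1\}$ and $\Prob(B_t=1)>0$. If $B_t=0$ the map $F_t$ rotates the disc through the angle $\Theta_t$. If $B_t=1$ it sends every point to $z$. Then
\[
\|F_{0,t}(x)-F_{0,t}(x')\|_p^p=\Prob(B_1=\cdots=B_t=0)\,\|x-x'\|^p.
\]
The probability tends to zero, and for stationary renewal processes it can do so arbitrarily slowly. Yet $X_t=F_{t-m,t}(z)$ whenever the last $m$ inputs contain a reset, so \eqref{state} holds. It still holds if the rotations are replaced by arbitrary Borel maps of the disc.

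\subsection{Example: Chaos and Multistability}\label{chaos}

On $[0,1]\times[-2,2]$ consider
\[
\theta_t=4\theta_{t-1}(1-\theta_{t-1}),\qquad y_t=\tfrac12y_{t-1}+\theta_{t-1}\sin U_t.
\]
The first coordinate is chaotic, and it modulates the effect of the input on the second. Restart at time $t-m$ from $(\theta',0)$, where $\theta'$ is the point of a finite $\delta$-net nearest to $\theta_{t-m}$. This point is a function of $t$ and $X_0$. The error at time $t$ is at most $2^{1-m}+3\cdot4^m\delta$, so the noise is forgotten.

Next, suppose that $\X$ contains disjoint Borel sets $\X_1,\ldots,\X_K$, each mapped into itself by every $F_t$. Suppose that $\mathrm{diam}\,F_{0,m}(\X_i)\to0$ uniformly in the input, and that the trajectory almost surely enters one of these sets. Let $\xi$ be the index of that set, and restart from a fixed element of $\X_\xi$. Then \eqref{noise} holds, although the input may decide which attractor is reached.

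\section{Recurrent Neural Network Architectures}

A \emph{network map} is a map computed by a finite feedforward network with activation $\max\{\cdot,0\}$ and an affine last layer. Network maps are globally Lipschitz. They are closed under composition, stacking, linear combinations, minima and maxima. They include every \emph{polygonal} function, meaning a continuous piecewise affine function on $\R$ with finitely many pieces.

An RNN consists of two network maps $G$ and $O$, acting by
\begin{equation}\label{general}
H_t=G(H_{t-1},U_t)\in\R^{d_h},\qquad \widehat X_t=O(H_t).
\end{equation}
This includes all the architectures in \cite{Bishop}. Our lower bounds apply to \eqref{general}. Our constructions use only the \emph{output-feedback} form, which is the special form used in \cite{Bishop}:
\begin{equation}\label{feedback}
\widehat X_t=G(\widehat X_{t-1},U_t),\qquad \widehat X_0=H_0.
\end{equation}

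The initial state $H_0$ is \emph{admissible} if $(X_0,H_0)$ is independent of the input. This prevents future inputs from being written into $H_0$.

An RNN is \emph{deadbeat} if, for some $n$, the map $G(\cdot,u_n)\circ\cdots\circ G(\cdot,u_1)$ is constant for every choice of $u_1,\ldots,u_n\in\R^{d_u}$. If $L\geq1$ is a Lipschitz constant of $G$, such a network satisfies \eqref{contract} pathwise, for any $\lambda\in(0,1)$, with $C=(L/\lambda)^n$. A deadbeat network with bounded $G$ is therefore exponentially $q$-contractive for every $q\geq1$ and every input law.

\subsection{Processes that a Network Can Follow}

A \emph{switched window process} is a uniformly bounded process $\{Y_t\,|\,t\geq0\}$ in $\R^{d_x}$ such that each $Y_t$ is a Borel function of $(X_0,U_{1:t})$ and, for all large $t$,
\begin{equation}\label{switched}
Y_t=\psi_{j_t(X_0,\xi)}(U_{t-m+1:t}).
\end{equation}
Here $\psi_0,\ldots,\psi_{J-1}$ are bounded Borel maps, the $j_t$ are Borel with values in $\{0,\ldots,J-1\}$, and $\xi$ is a finitely valued Borel function of $(X_0,U_{1:k})$ for some $k$.

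\begin{lemma}\label{realise}
Let $d_x\geq2$, let $Y$ be a switched window process, and let $\epsilon>0$. There are an RNN \eqref{feedback} with bounded $G$, and a Borel function $H_0$ of $X_0$, such that $\sup_{t\geq0}\|\widehat X_t-Y_t\|_p\leq\epsilon$. If $J=1$, the RNN may instead be taken deadbeat with $H_0=X_0$, and the bound then holds for $t\geq1$.
\end{lemma}

The construction is given in Appendix \ref{construction}.

\section{Exact Conditions for Time-Uniform Trajectory Approximation}

Our first main result holds for every stationary input.

\begin{theorem}\label{main}
Let $f$ be Borel, let the input be stationary, and let $X_0\in L^p$ be independent of it. Consider the requirement
\begin{equation}\label{goal}
\sup_{t\geq0}\,\|\widehat X_t-X_t\|_p\,\leq\,\epsilon.
\end{equation}
\begin{enumerate}[label=\textup{(\Alph*)}]
\item If the trajectory is $p$-bounded and forgets its noise, then for every $\epsilon>0$ some RNN \eqref{feedback} satisfies \eqref{goal}, with $H_0$ a Borel function of $X_0$.
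\item The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The trajectory is $p$-bounded and forgets its state.
\item For every $\epsilon>0$, some exponentially $p$-contractive RNN \eqref{general} satisfies \eqref{goal}, with an admissible $H_0\in L^p$.
\item For every $\epsilon>0$, some deadbeat RNN \eqref{feedback} with bounded $G$ satisfies \eqref{goal}, with $H_0=X_0$.
\end{enumerate}
\end{enumerate}
When $d_x=1$, the networks in \textup{(A)} and \textup{(iii)} carry one extra feedback coordinate, which starts at zero in \textup{(iii)}.
\end{theorem}

Statement (ii) is the conclusion of \cite[Theorem 1]{Bishop}. By Lemma \ref{windowlemma}, the hypotheses of that theorem imply (i). Sections \ref{slow} and \ref{chaos} give systems covered here that violate those hypotheses. The extra coordinate in (iii) cannot be removed; see Section \ref{scalar}.

\begin{proof}
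If $d_x=1$, append a zero coordinate to the state. We may thus assume $d_x\geq2$.

For (A), choose $M$ with $\sup_t\|X_t-[X_t]_M\|_p\leq\epsilon/3$. Then choose $\eta$ with $2\eta D_M^p\leq(\epsilon/3)^p$, and take $m,Z,\xi,z_t$ from \eqref{noise}. By martingale convergence there are $k$ and a Borel function $\xi'$ of $(X_0,U_{1:k})$, with values in the range of $\xi$, such that $\Prob(\xi'\neq\xi)<\eta$. Choose $n\geq\max\{m,k\}$ so that the error in \eqref{noise} is below $\eta$ for all $t\geq n$. Put
\[
Y_t:=[X_t]_M\quad(t<n),\qquad Y_t:=\big[F_{t-m,t}(z_t(X_0,\xi'))\big]_M\quad(t\geq n).
\]
This is a switched window process with $J=|Z|$. By \eqref{clip}, $\|X_t-Y_t\|_p\leq2\epsilon/3$ for all $t$. Lemma \ref{realise}, with accuracy $\epsilon/3$, proves (A).

Under (i) we may take $|Z|=1$. The second part of Lemma \ref{realise} then gives (iii), the error at time zero being zero. Statement (iii) implies (ii), because bounded deadbeat networks are exponentially $p$-contractive.

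Finally, assume (ii). Apply Lemma \ref{windowlemma} to the state recursion of the network. It shows that $H_t$ lies in $L^p$ and has the property \eqref{window} at every accuracy. Since $O$ is Lipschitz, the same is true of $\widehat X_t$. By \eqref{goal}, $X_t$ lies in $L^p$ and satisfies \eqref{window} with $2\epsilon$ in place of $\epsilon$. As $\epsilon$ is arbitrary, Lemma \ref{windowlemma} gives (i).
\end{proof}

\subsection{A Converse for Arbitrary Networks}

We now ask whether networks with no stability property can track more than Theorem \ref{main}(A) provides. In this subsection the inputs are independent with common law $\nu$, so the trajectory is a Markov chain.

The question needs care, because $f$ may happen to be a network map already. The hypotheses of \cite[Theorem 1]{Bishop} and of Theorem \ref{main} take no account of such coincidences. They are unaffected by re-encoding the input, in the following sense.

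Let $\mathcal G$ be the set of Borel maps $g:[0,1]\to\U$ that carry Lebesgue measure to $\nu$, modulo null sets. We call these maps \emph{encodings}. If the $V_t$ are independent and uniform on $[0,1]$, then $U_t=g(V_t)$ has law $\nu$. The system $(x,v)\mapsto f(x,g(v))$, with input $V_t$, therefore generates random maps with the same law as before. Define
\begin{equation}
\mathcal E_p(g):=\inf\,\sup_{t\geq0}\|\widehat X_t-X_t\|_p,
\end{equation}
where the infimum is over all RNNs \eqref{general} fed with $V_t$ and all admissible initial states. An approximation theorem whose hypotheses involve only the laws of $X_0$ and of the random maps must give $\mathcal E_p(g)=0$ for every $g$.

Give $\mathcal G$ the metric $\mathrm{Leb}\{g\neq g'\}$. It is non-empty. It is also complete, since a sequence with summable consecutive distances is eventually constant almost everywhere. A \emph{residual} set is the complement of a meagre set, and is dense by Baire's theorem.

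When $X_0$ has an invariant law $\mu$ and $\phi\in L^2(\mu;\R^{d_x})$, put
\begin{equation}\label{delta}
\Delta(\phi):=\lim_{m\to\infty}\,\sup_{t\geq m}\,\big\|\phi(X_t)-\E[\phi(X_t)\,|\,X_0,U_{t-m+1:t}]\big\|_2.
\end{equation}
The limit is monotone, and $\Delta$ is a seminorm bounded by the norm of $L^2(\mu)$.

\begin{theorem}\label{converse}
Let $f$ be Borel and the inputs independent and identically distributed. Let $X_0$ have an invariant law $\mu$ with finite $p$-th moment.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item If the trajectory forgets its noise, then $\mathcal E_p(g)=0$ for every $g\in\mathcal G$. Otherwise there is $c>0$ such that $\mathcal E_p(g)\geq c$ for a residual set of $g$.
\item If $p=2$, then $\mathcal E_2(g)\leq\Delta(\mathrm{Id})$ for every $g\in\mathcal G$, with equality for a residual set of $g$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $M\geq1$ and put $\phi=[\cdot]_M$. The first two steps hold for any law of $X_0$, and will be reused later.

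\textbf{Spectral Weights}: Number the inputs by their lag, so that $u_1$ is the most recent, and set
\[
\Psi_t(x;u_1,\ldots,u_t):=\phi\big(f(\cdot,u_1)\circ\cdots\circ f(\cdot,u_t)(x)\big).
\]
Let $\E_i$ denote integration in $u_i$. For $S\subseteq\{1,\ldots,t\}$, the operators $\Pi^t_S:=\prod_{i\in S}(\mathrm{Id}-\E_i)\prod_{i\notin S}\E_i$ are mutually orthogonal projections on $L^2(\nu^t;\R^{d_x})$, and they sum to the identity. Define
\[
\mathsf w_t(S):=\E\big[\|\Pi^t_S\Psi_t(X_0;\cdot)\|^2_{L^2(\nu^t)}\big].
\]
Let $k\leq t$ and $A\subseteq\{1,\ldots,k\}$. The sum of the $\Pi_S^t$ with $S\cap\{1,\ldots,k\}=A$ is $\Pi^k_A$, acting on the first $k$ variables. The other variables enter only through the state at time $t-k$. Hence
\begin{equation}\label{consistent}
\sum_{S\,:\,S\cap\{1,\ldots,k\}=A}\mathsf w_t(S)=\E\big[\|\Pi^k_A\Psi_k(X_{t-k};\cdot)\|^2_{L^2(\nu^k)}\big].
\end{equation}
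For $\delta\in(0,1)$ put
\[
\mathsf s_t(\delta):=\sum_S\big(1-(1-\delta)^{2|S|}\big)\,\mathsf w_t(S),\qquad \mathsf s:=\inf_{\delta}\,\sup_{t\geq1}\,\mathsf s_t(\delta).
\]

\textbf{Lower Bound}: We claim that, for a residual set of $g$, every RNN with an admissible initial state has
\begin{equation}\label{lower}
\sup_t\big\|[\widehat X_t]_M-[X_t]_M\big\|_2^2\,\geq\,\mathsf s.
\end{equation}
Let $\mathcal K_{n,t}\subseteq L^2([0,1]^t;\R^{d_x})$ consist of the clipped outputs at time $t$, as functions of the inputs, of all RNNs with at most $n$ units, from all deterministic initial states. Unroll each network and treat its initial state as a bias. Only finitely many feedforward architectures arise, so $\mathcal K_{n,t}$ is totally bounded by Lemma \ref{entropy}.

Write $\Psi^{x,g}(v):=\Psi_t(x;g(v_1),\ldots,g(v_t))$ and
\[
e_{n,t}(g):=\E\big[\mathrm{dist}(\Psi^{X_0,g},\mathcal K_{n,t})^2\big].
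\]
This is continuous in $g$, because $\|\Psi^{x,g}-\Psi^{x,g'}\|_{L^2}^2\leq D_M^2\,t\,\mathrm{Leb}\{g\neq g'\}$. For $c<\mathsf s$, the set
\[
\mathcal C_{n,c}:=\{g\in\mathcal G\,|\,e_{n,t}(g)\leq c\text{ for all }t\geq1\}
\]
is therefore closed. If some RNN with at most $n$ units makes the left side of \eqref{lower} at most $c$, then conditioning on $(X_0,H_0)$ shows that $g\in\mathcal C_{n,c}$. It suffices to show that $\mathcal C_{n,c}$ has empty interior, since we may then take the union over $n$ and rational $c<\mathsf s$.

Suppose that $\mathcal C_{n,c}$ contains the closed ball of radius $\delta=2^{-\ell}$ about $g$, where $\ell\geq1$. Define $\vartheta_k:[0,1]\to[0,1]$ through binary digits. If digits $2k+1,\ldots,2k+\ell$ all vanish, it exchanges the first block of $k$ digits with the second. Otherwise it does nothing. This map preserves Lebesgue measure and moves a set of measure at most $\delta$. Thus $g\circ\vartheta_k\in\mathcal C_{n,c}$.

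If $a$ and $b$ depend only on the first $k$ digits, then
\[
\int(a\circ\vartheta_k)\,b=(1-\delta)\int ab+\delta\int a\int b.
\]
Let $Q_k$ be the isometry of $L^2([0,1]^t;\R^{d_x})$ that composes with $\vartheta_k$ in each variable. Products of functions of finitely many digits span a dense subspace. Hence $Q_k$ converges weakly to $Q:=\prod_{i\leq t}((1-\delta)\mathrm{Id}+\delta\E_i)$, where $\E_i$ now integrates $v_i$.

Fix $x$ and write $\Psi=\Psi^{x,g}$, so that $\Psi^{x,g\circ\vartheta_k}=Q_k\Psi$. For $\kappa\in\mathcal K_{n,t}$, with norms and inner products in $L^2$,
\[
\|Q_k\Psi-\kappa\|^2\;\longrightarrow\;\|\Psi\|^2-2(Q\Psi,\kappa)+\|\kappa\|^2\;\geq\;\|\Psi\|^2-\|Q\Psi\|^2.
\]
The convergence is uniform in $\kappa$, by total boundedness. So the right side is a lower bound for $\liminf_k\mathrm{dist}(Q_k\Psi,\mathcal K_{n,t})^2$. The operator $Q$ multiplies the component of $\Psi$ indexed by $S$ by $(1-\delta)^{|S|}$. Integrating in $x$ and applying Fatou's lemma gives
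\[
c\,\geq\,\liminf_k e_{n,t}(g\circ\vartheta_k)\,\geq\,\mathsf s_t(\delta).
\]
This holds for every $t$, so $c\geq\mathsf s$. The contradiction proves \eqref{lower}.

\textbf{Identification of the Bound}: Now let $X_0\sim\mu$. The right side of \eqref{consistent} then equals $\mathsf w_k(A)$. By Kolmogorov's extension theorem, there is a finite measure $\mathsf w$ on subsets of $\{1,2,\ldots\}$ whose image under $S\mapsto S\cap\{1,\ldots,t\}$ is $\mathsf w_t$ for every $t$. Monotone convergence gives
\[
\sup_t\mathsf s_t(\delta)=\int\big(1-(1-\delta)^{2|S|}\big)\,\mathsf w(dS),\qquad\text{so}\qquad \mathsf s=\mathsf w\{S\text{ is infinite}\}.
\]
On the other hand, the square of the norm in \eqref{delta} is $\mathsf w_t\{S\not\subseteq\{1,\ldots,m\}\}$. Its supremum over $t$ is $\mathsf w\{S\not\subseteq\{1,\ldots,m\}\}$, which also decreases to $\mathsf w\{S\text{ is infinite}\}$. Therefore
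\begin{equation}\label{identity}
\mathsf s=\Delta([\cdot]_M)^2.
\end{equation}

\textbf{Part (A)}: If the trajectory forgets its noise, then it does so for every encoding. It is $p$-bounded by stationarity, so Theorem \ref{main}(A) gives $\mathcal E_p=0$. If $\Delta([\cdot]_M)>0$ for some $M$, then \eqref{clip}, \eqref{lower} and \eqref{identity} give $\mathcal E_p\geq\Delta([\cdot]_M)^2/D_M^2$ on a residual set. It remains to prove that the noise is forgotten when $\Delta([\cdot]_M)=0$ for all $M$.

Given $\eta>0$, choose $M$ with $\|X_0-[X_0]_M\|_0<\eta$. Choose $m$ so that the supremum in \eqref{delta}, for $\phi=[\cdot]_M$, is below $\eta$. Let $X'_t$ be the trajectory from the same $X_0$ driven by an independent copy $U'$ of the input. Put $\widetilde X_t:=F_{t-m,t}(X'_{t-m})$. Given $(X_0,U_{t-m+1:t})$, the variables $X_t$ and $\widetilde X_t$ have the same conditional law. Each is thus within $2\eta$ of the same conditional expectation, and
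\[
\|X_t-\widetilde X_t\|_0<4\eta,\qquad t\geq m.
\]
The family $\{F_{0,m}(x)\,|\,x\in\X\}$ is separable for $\|\cdot\|_0$. Take a dense sequence in it, and select a nearest member from a long initial segment. By dominated convergence, this gives a finite $Z\subseteq\X$ and a Borel map $\varrho:\X\to Z$ with
\[
\int\|F_{0,m}(x)-F_{0,m}(\varrho(x))\|_0\,\mu(dx)<\eta.
\]
Since $X'_{t-m}$ has law $\mu$ and is independent of $U$, we get $\|X_t-F_{t-m,t}(\varrho(X'_{t-m}))\|_0<5\eta$. For each $t$, Fubini's theorem lets us fix a value of $U'$ for which this bound still holds. Then $\varrho(X'_{t-m})$ becomes a Borel function $z_t(X_0)$. As $\eta$ is arbitrary, \eqref{noise} follows, with constant $\xi$.

\textbf{Part (B)}: Clipping is $1$-Lipschitz. By \eqref{lower} and \eqref{identity}, on a residual set we have $\mathcal E_2\geq\Delta([\cdot]_M)$ for all integers $M\geq1$. Since $[\cdot]_M\to\mathrm{Id}$ in $L^2(\mu)$, it follows that $\mathcal E_2\geq\Delta(\mathrm{Id})$ there.

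For the upper bound, fix $g$ and $\eta>0$. Choose $m$ so that $\overline X_t:=\E[X_t\,|\,X_0,U_{t-m+1:t}]$ is within $\Delta(\mathrm{Id})+\eta$ of $X_t$ in $L^2$, for all $t\geq m$. Approximate $X_m$ within $\eta$ in $L^2$ by a finite sum $\sum_i\mathbf 1_{A_i}(X_0)\,\psi_i(U_{1:m})$ with bounded $\psi_i$. By stationarity and independence, $\overline X_t$ is then within $\eta$ of
\[
\sum_i\Prob(X_{t-m}\in A_i\,|\,X_0)\,\psi_i(U_{t-m+1:t}).
\]
Round the coefficients to a finite grid, at a further cost of $\eta$, and call the result $Y_t$. For $t<m$ put $Y_t=[X_t]_M$ with $M$ large. Substituting $U_s=g(V_s)$ shows that $Y$ is a switched window process for the input $V$. Lemma \ref{realise}, with a zero coordinate appended if $d_x=1$, gives $\mathcal E_2(g)\leq\Delta(\mathrm{Id})+4\eta$.
\end{proof}

For ergodic chains the two questions in the introduction have the same answer, from any starting point. The criterion is synchronisation in probability, a notion studied in \cite{FGS}.

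\begin{corollary}\label{ergodic}
Let the inputs be independent and identically distributed, and let $f$ be continuous in $x$. Suppose that the law of $F_{0,t}(x)$ converges weakly, for every $x$, to one probability measure $\mu$ on $\X$. Let $X_0$ be any independent initial state with a $p$-bounded trajectory. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|F_{0,t}(X)-F_{0,t}(X')\|_0\to0$, where $X,X'\sim\mu$ are independent of each other and of the input.
\item The trajectory forgets its state, so that Theorem \ref{main}\textup{(B)(iii)} holds.
\item $\mathcal E_p(g)=0$ for a non-meagre set of encodings $g$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{ergodicproof}.

\subsection{Generalisations to Non-Stationary Inputs}

The positive results use little of stationarity. Call the input \emph{dominated} if, for each $m$, the laws of $U_{t+1:t+m}$, $t\geq0$, are uniformly absolutely continuous with respect to one probability measure $\nu_m$. Every input with values in a finite set is dominated. So is every input whose law is periodic in time.

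\begin{corollary}
Theorem \ref{main}\textup{(A)}, and the implication from \textup{(i)} to \textup{(iii)} in Theorem \ref{main}\textup{(B)}, hold for dominated inputs.
\end{corollary}

\begin{proof}
These implications use stationarity only twice, both times in Appendix \ref{construction}. It makes the approximation of the bounded maps $\psi_j$, and that of the label $\alpha$, uniform in time. Carry out these approximations in probability under $\nu_m$ and $\nu_1$ respectively. Domination then gives the same uniformity.
\end{proof}

\section{Discussion}

The argument in \cite{Bishop} approximates $f$ and sums the propagated one-step errors, which is why it needs a summable rate. It also infers contractivity of the network from a comparison of one-step Lipschitz constants, and such a comparison does not by itself preserve contraction over several steps. We use neither step. The network approximates a block of $m$ iterations, and its stability is built in separately from that of $f$. Section \ref{slow} shows that no rate is needed.

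Approximation through a finite window of inputs is the method of \cite{GononOrtega}, where a nilpotent linear delay line stores the window. With unrestricted hidden dimension, the sufficiency in Theorem \ref{main}(B) is close to that work. What part (B) adds is the characterisation, and the realisation by a deadbeat recursion on the output alone, started at $X_0$. Theorem \ref{main}(A) concerns trajectories that need not approach any time-invariant functional of the input. We know of no earlier counterpart to Theorem \ref{converse}.

Several devices are borrowed. Storing a sequence in the digits of a Cantor set is due, for neural networks, to Siegelmann and Sontag \cite{SiegelmannSontag}. Scalar codes are used for narrow feedforward networks in \cite{Park}. The shears in Appendix \ref{construction} are additive coupling layers \cite{Dinh}. The projections $\Pi_S^t$ give the Hoeffding--Efron--Stein decomposition \cite{EfronStein}, and $\mathsf s=0$ is noise stability in the sense of Benjamini, Kalai and Schramm \cite{BKS}. The link between stability and finite spectral sets is due to Tsirelson \cite{Tsirelson}. Warren \cite{Warren} uses related spectral arguments to decide whether a recursion is determined by its innovations. The new point in Theorem \ref{converse} is that fine changes of encoding look like resampling noise to every network of a given size.

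The results have limits. We give no bounds on network size, and no guarantee under rounding of the weights. In Theorem \ref{main}(A), the initial state stores an infinite sequence of instructions in one real number, so exact arithmetic is essential. Part (B) uses no such sequence. The converse for arbitrary networks is proved only for independent inputs, with a stationary start or under the hypotheses of Corollary \ref{ergodic}. We leave dependent inputs open. That converse also concerns generic measurable encodings, and particular encodings may behave better.

\section{Additional Illustrative Examples}

\subsection{Mixing and Local Contraction Do Not Suffice}

Let $X_0$ and the $U_t$ be independent uniform signs. On $\X=[-1,1]$ let $f(x,u)=u\,[2x]_1$. Then $X_t=X_0U_1\cdots U_t$ is an independent sequence, and every map is constant near the states visited. So mixing and local contraction are both as strong as possible.

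However, $\E[X_t\,|\,X_0,U_{t-m+1:t}]=0$ for $t>m$, and hence $\Delta(\mathrm{Id})=1$. By Theorem \ref{converse}, for a generic encoding no RNN has a smaller time-uniform mean square error than the zero output. A network fed with the signs themselves tracks the system exactly, through $G(x,u)=|x+u|-1$. The passage to encodings therefore cannot be omitted.

The system $f(x,u)=u$ has a trajectory with the same law, but it has $\Delta(\mathrm{Id})=0$. Approximability thus depends on the random maps and not only on the transition kernel. A similar distinction for functional dependence is made in \cite{DoukhanTruquet}.

\subsection{A Scalar Counterexample for Deadbeat Output Feedback}\label{scalar}

Let $X_t=0.9X_{t-1}+U_t$, where the $U_t$ are independent uniform signs and $X_0$ is uniform on $\{-2,2\}$. This system is exponentially $p$-contractive. Suppose that a scalar recursion \eqref{feedback} satisfies \eqref{goal} with $\epsilon=0.01$.

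Each value of $(X_0,U_1)$ has probability $1/4$. Each therefore occurs at some outcome with $|\widehat X_0-X_0|+|\widehat X_1-X_1|<0.1$. Put $I=[-2.1,2.1]$. By the intermediate value theorem,
\[
G(I,u)\supseteq[u-1.7,\,u+1.7],\qquad u=\pm1.
\]
These two intervals cover $I$. By induction, the $2^n$ images of $I$ under input words of length $n$ also cover $I$. They cannot all be points, so the recursion is not deadbeat. The extra coordinate in Theorem \ref{main}(B)(iii) is therefore needed when $d_x=1$.

\appendix

\section{Two Facts on Feedforward Networks}

\begin{lemma}\label{quantise}
Let $W$ be a random vector, let $a$ be a real Borel function with finitely many values, and let $\theta>0$. There is a network map $\widehat a$ with $\Prob(\widehat a(W)\neq a(W))<\theta$.
\end{lemma}

\begin{proof}
By \cite[Theorem 2.4]{HSW}, networks with one hidden layer and any squashing activation are dense, in probability, among Borel functions of $W$. Apply this with the activation $\max\{x,0\}-\max\{x-1,0\}$. Then compose with a polygonal function that equals $c$ on a neighbourhood of each value $c$ of $a$.
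\end{proof}

\begin{lemma}\label{entropy}
Fix a feedforward architecture with activation $\max\{\cdot,0\}$, a probability measure on its input space, and $M\geq1$. As the weights and biases range over $\R$, the outputs clipped at $M$ form a totally bounded subset of $L^2$.
\end{lemma}

This combines two published results, applied to each output coordinate. A class of sets whose membership test uses boundedly many real parameters, arithmetic operations and comparisons has finite Vapnik--Chervonenkis dimension \cite{GoldbergJerrum}. The subgraphs of the clipped outputs are such a class. A uniformly bounded class of functions whose subgraphs have finite Vapnik--Chervonenkis dimension has finite $L^2$ covering numbers under every probability measure \cite[Theorem 2.6.7]{VW}.

\section{Proof of Lemma \ref{realise}}\label{construction}

The network keeps two real numbers. A \emph{register} holds the recent inputs, and a \emph{tape} supplies the index $j_t$. A change of coordinates then makes this pair coincide with the desired output.

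\medskip
\textbf{Finite Labels}: Fix $n\geq\max\{m,k+2\}$ such that \eqref{switched} holds for $t\geq n$. Put $j_t=0$ for $t<n$. Take increasing sequences of finite Borel partitions that generate the Borel sets of $\R^{d_u}$ and $\R^{d_x}$. Let $\alpha:\R^{d_u}\to\{0,\ldots,K-1\}$ and $\beta:\R^{d_x}\to\{0,\ldots,K'-1\}$ label the cells at some level.

By martingale convergence, at a high enough level each of the finitely many objects $\xi$, $Y_0,\ldots,Y_{n-1}$ and $\psi_j(U_{1:m})$ is approximated by a function of the labels of its arguments. For $\xi$ this means equality with high probability. For the others it means closeness in $L^p$, with the same bounds. By stationarity and boundedness, these substitutions change $Y_t$ by an amount that is arbitrarily small in $L^p$, uniformly in $t$. We may therefore assume that all these objects depend only on the labels.

Let $N:=KJ+K'$, and define symbols in $\{0,\ldots,N-1\}$ by
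\[
a_t:=\alpha(U_t)+Kj_t(X_0,\xi)\quad(t\geq1),\qquad a_t:=KJ+\beta(X_0)\quad(t\leq0).
\]
Put $W_t:=(a_t,a_{t-1},\ldots,a_{t-n+1})$. For $0\leq t<n$, exactly $n-t$ of these symbols are at least $KJ$. So $W_t$ determines $t$, $\beta(X_0)$ and $\alpha(U_1),\ldots,\alpha(U_t)$. For $t\geq n$ there are no such symbols, and $W_t$ determines $j_t(X_0,\xi)$ and the last $m$ input labels. Hence there are fixed tables $y$ and $\overline\xi$, defined on all words of length $n$, with
\begin{equation}
Y_t=y(W_t)\quad(t\geq0),\qquad \xi=\overline\xi(W_k).
\end{equation}

\textbf{The Register}: Let $B:=2N$. For a word $v=(v_1,\ldots,v_i)$ put
\[
\code v:=\sum_{l=1}^i2v_lB^{-l},\qquad I_v:=[\code v,\code v+B^{-i}].
\]
The empty word has the interval $[0,1]$. Distinct words of equal length have disjoint intervals, and appending a symbol to a word gives a subinterval.

Let $q$ be the polygonal function that equals $\code v$ on $I_v$ for each $v$ of length $n-1$, is affine between consecutive such intervals, and is constant beyond them. It is non-decreasing, and $0\leq q(r)\leq r$ on $[0,1]$. It fixes $\code v$ for every $v$ of length at most $n-1$, as one sees by padding $v$ with zeros. Thus $q(I_v)\subseteq I_v$ for all such $v$.

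Let $A:\R\to[0,N-1]$ be polygonal and equal to $a$ on $[a-\frac14,a+\frac14]$ for each symbol $a$. Let $\omega(a):=\max\{0,1-4\,\mathrm{dist}(a,\{0,\ldots,N-1\})\}$ for $a\in\R$. Define the network map
\begin{equation}
R(r,a):=\frac{2A(a)+\min\{q(r),\omega(a)\}}{B}\,\in[0,1],\qquad (r,a)\in\R^2.
\end{equation}
When $a$ is a symbol, $A(a)=a$ and $\omega(a)=1$. Therefore
\begin{equation}\label{shift}
R(\code{W_{t-1}},a_t)=\code{W_t}.
\end{equation}

The gate $\omega$ makes the register deadbeat even when $a$ is not a symbol. Let $v$ have length at most $n-1$, and let $a\in\R$. If $\omega(a)\leq\code v$, then $R(I_v,a)$ is a single point. Otherwise $\omega(a)>0$, so $A(a)$ is a symbol. In that case $\min\{q(r),\omega(a)\}\in I_v$ for $r\in I_v$, and so $R(I_v,a)\subseteq I_{(A(a),v)}$. If $v$ has length $n-1$, then $R(I_v,a)$ is a point in either case. By induction,
\begin{equation}\label{dead}
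\text{any composition of $n$ maps $R(\cdot,a)$, with arbitrary real $a$'s, is constant on $[0,1]$.}
\end{equation}

\textbf{The Tape}: We construct $b_t\in[0,1]$, with $b_0$ a Borel function of $X_0$, and network maps $T:\R^2\to[0,1]$ and $j:\R\to\R$, such that for $t\geq1$
\begin{equation}\label{tape}
j(b_{t-1})=j_t(X_0,\xi),\qquad T(r,b_{t-1})=b_t.
\end{equation}
The second identity is to hold for $r=\code{W_k}$ when $t=k+1$, and for every $r\in[0,1]$ at all other times. If $J=1$, take $b_t$, $T$ and $j$ to be zero.

Otherwise, let the \emph{instruction} $i_t$ be the pair consisting of the flag $\mathbf 1_{\{t=k+1\}}$ and the function $j_t(X_0,\cdot)$ on the range of $\xi$. There are finitely many possible instructions. Number them $0,\ldots,L-1$, and put
\[
\tau_t:=\sum_{l\geq1}2\,i_{t+l}\,(2L)^{-l}\in[0,1],\qquad b_t:=\mathbf 1_{\{t>k\}}\code{W_k}+B^{-n}\tau_t.
\]
Then $\tau_t=2L\tau_{t-1}-2i_t$. For words $w$ of length $n$ and instructions $i$, the closed intervals
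\[
I_{w,i}:=\code w+B^{-n}\Big[\frac{2i}{2L},\frac{2i+1}{2L}\Big]
\]
are pairwise disjoint. So there are polygonal functions $P$, $e$ and $j$ with the following values on each $I_{w,i}$. The function $P$ maps $\code w+B^{-n}\tau$ to $\code w+B^{-n}(2L\tau-2i)$. The function $e$ equals the flag of $i$. The function $j$ equals the second component of $i$, evaluated at $\overline\xi(w)$. Let $T(r,b)$ be $P(b)+\min\{r,e(b)\}$, clipped to $[0,1]$.

We have $b_{t-1}\in I_{w,i_t}$, where $w$ is the zero word for $t\leq k+1$ and $w=W_k$ afterwards. The term $\min\{r,e(b_{t-1})\}$ equals $r$ at time $k+1$ and zero at other times. This gives the second identity in \eqref{tape}. The first holds for $t\geq k+2$ by construction. For $t\leq k+1<n$, both of its sides vanish.

\medskip
\textbf{Change of Coordinates}: Write points of $\R^{d_x}$ as $(r,h)\in\R\times\R^{d_x-1}$, and let $\mathbf e$ be the first basis vector of $\R^{d_x-1}$. Move each $y(w)$ by at most $\epsilon/4$ to a point $(y'_w,y''_w)$, so that the first coordinates $y''_{w,1}$ of the $y''_w$ are distinct. Choose polygonal maps $\varphi:\R\to\R^{d_x-1}$ and $\chi:\R\to\R$ with
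\[
\varphi(\code w)=y''_w,\qquad \chi(y''_{w,1})=y'_w-\code w.
\]
For $\gamma>0$ and $\zeta\in\R^{d_x}$ define
\[
\Gamma(r,h):=\big(r+\chi(\varphi_1(r)+\gamma h_1),\;\varphi(r)+\gamma h\big)+\zeta.
\]
This is a bijection. Its inverse $x\mapsto(\mathsf r(x),\mathsf h(x))$ is also a network map: if $x-\zeta=(x',x'')$, then $\mathsf r(x)=x'-\chi(x''_1)$ and $\mathsf h(x)=(x''-\varphi(\mathsf r(x)))/\gamma$. For small $\gamma$ and $\zeta$,
\begin{equation}\label{near}
\|\Gamma(\code w,b\,\mathbf e)-y(w)\|\leq\epsilon/2\qquad\text{for all words $w$ of length $n$ and all $b\in[0,1]$.}
\end{equation}
The curve $\Gamma(\R\times\{0\})=\{\mathsf h=0\}$ is a finite union of segments and rays. It is Lebesgue null because $d_x\geq2$. By Fubini's theorem, we can choose the small translation $\zeta$ so that $\mathsf h(X_0)\neq0$ almost surely.

\medskip
\textbf{The Network}: Let $\theta>0$. By Lemma \ref{quantise} and stationarity, there is a network map $\widehat\alpha$ with $\Prob(\widehat\alpha(U_t)\neq\alpha(U_t))<\theta$ for all $t$. Set
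\begin{equation}\label{network}
G(x,u):=\Gamma\Big(R\big(\mathsf r(x),\,\widehat\alpha(u)+Kj(\mathsf h_1(x))\big),\;T\big(\mathsf r(x),\mathsf h_1(x)\big)\,\mathbf e\Big),
\end{equation}
and $H_0:=\Gamma(\code{W_0},b_0\mathbf e)$. All states lie in the compact set $\Gamma([0,1]\times[0,1]\mathbf e)$, which does not depend on $\theta$.

Fix $t$. Consider the event that $\widehat\alpha(U_s)=\alpha(U_s)$ for all $1\leq s\leq k$ and all $\max\{0,t-n\}<s\leq t$. Its complement has probability at most $2n\theta$. On this event, \eqref{shift} and \eqref{tape} show that the register and the tape are correct up to time $k$. The tape reads the register only at step $k+1$, so the tape is correct at all times, whatever label errors occur later.

If $t\leq n$, the register has received only correct symbols, and so equals $\code{W_t}$. If $t>n$, its last $n$ symbols are correct. By \eqref{dead} its value is then the one it would reach from $\code{W_{t-n}}$, which is again $\code{W_t}$. Thus $\widehat X_t=\Gamma(\code{W_t},b_t\mathbf e)$ on this event. By \eqref{near},
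\[
\sup_{t\geq0}\|\widehat X_t-Y_t\|_p\,\leq\,\epsilon/2+C'(2n\theta)^{1/p},
\]
where $C'$ does not depend on $\theta$. Taking $\theta$ small proves the first assertion.

\medskip
\textbf{Starting at $X_0$}: Let $J=1$. Lemma \ref{quantise} gives a network map $\pi_0$ with $\Prob(\pi_0(X_0)\neq\code{W_0})<\theta$. For $\Lambda>0$ put $\rho(x):=\Lambda\sum_i|\mathsf h_i(x)|$ and
\[
\pi:=\mathsf r+\max\big\{-\rho,\,\min\{\rho,\,\pi_0-\mathsf r\}\big\}.
\]
Then $\pi=\mathsf r$ on the curve $\{\mathsf h=0\}$. At any point off the curve, $\pi=\pi_0$ once $\Lambda$ is large. Since $\mathsf h(X_0)\neq0$ almost surely, we can fix $\Lambda$ with $\Prob(\pi(X_0)\neq\code{W_0})<2\theta$. Replace \eqref{network} by
\[
G(x,u):=\Gamma\big(R(\pi(x),\widehat\alpha(u)),\,0\big).
\]
After one step from any point, the state lies in $\Gamma([0,1]\times\{0\})$, where this map agrees with \eqref{network}. By \eqref{dead}, every composition of $n+1$ steps is constant, so the RNN is deadbeat. On the event $\pi(X_0)=\code{W_0}$, the run from $X_0$ agrees with the previous run at all times $t\geq1$. The error for $t\geq1$ is therefore at most $\epsilon/2+C'((2n+2)\theta)^{1/p}$, which is at most $\epsilon$ for small $\theta$. \qed

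\section{Proof of Corollary \ref{ergodic}}\label{ergodicproof}

Let $\mathcal P$ be the transition kernel. Continuity of $f$ in $x$ implies that $\mathcal P$ preserves bounded continuous functions, so $\mu$ is invariant. By dominated convergence, the law of $X_t$ converges weakly to $\mu$.

Assume (i), and let $\eta>0$. By Fubini's theorem there are $m$ and $z$ such that $h(x):=\|F_{0,m}(x)-F_{0,m}(z)\|_0$ has $\int h\,d\mu<\eta$. The function $h$ is bounded and continuous. Hence
\[
\|X_t-F_{t-m,t}(z)\|_0=\E[h(X_{t-m})]\longrightarrow\int h\,d\mu,
\]
which proves (ii). Statement (ii) implies (iii) by Theorem \ref{main}, applied to each encoding.

Assume (iii). Fix $M$ and use the notation in the proof of Theorem \ref{converse}, with a superscript $\mu$ for the chain started from $\mu$. A non-meagre set meets every residual set, so \eqref{clip} and \eqref{lower} give $\mathsf s=0$.

The function of $X_{t-k}$ on the right of \eqref{consistent} is bounded and continuous. So that side tends to $\mathsf w_k^\mu(A)$ as $t\to\infty$. Since $|S|\geq|S\cap\{1,\ldots,k\}|$, it follows that $\sup_t\mathsf s_t(\delta)\geq\mathsf s_k^\mu(\delta)$ for all $k$ and $\delta$. Thus $\mathsf s^\mu=0$, and \eqref{identity} gives $\Delta([\cdot]_M)=0$ for the stationary chain.

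For that chain, the conditional expectation in \eqref{delta}, at initial state $x$ and window $u$, is $\int\Psi_m(y;u)\,\mathcal P^{t-m}(x,dy)$. As $t\to\infty$ it converges boundedly to $\overline\Psi_m(u):=\int\Psi_m(y;u)\,\mu(dy)$. Therefore $\|\Psi_m-\overline\Psi_m\|_{L^2(\mu\otimes\nu^m)}$ is at most the supremum in \eqref{delta}, and tends to zero with $m$. By the triangle inequality,
\[
\big\|[F_{0,m}(X)]_M-[F_{0,m}(X')]_M\big\|_2\longrightarrow0.
\]
Both $F_{0,m}(X)$ and $F_{0,m}(X')$ have law $\mu$, so letting $M\to\infty$ gives (i). \qed

\end{document}
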